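# Even energies and $L^p$ adaptive density estimation

Claude

*Autonomous unpublished manuscript*

Global wavelet thresholding keeps or discards a whole level according to the $\ell_p$ energy of its coefficients. When $p>2$ is not an even integer, Kerkyacharian, Picard and Tribouley (1996) recover this energy from U-estimates of the two neighbouring even energies. We ask how many even energies are really needed, on Besov balls of large enough radius. We find the exact rate of their estimate, which is slower than the announced rate by a power of $n$. We then show that level weights computed from the first $K_n$ even energies, even known exactly, can adapt to an interval of regularities $[s_0,s_1]$, $s_0>1/p$, if and only if $K_n$ is at least of order $n^{1/((p+1)(1+2s_0))}$. This rests on a two-sided bound, sharp up to constants, for the ratio of the $\ell_p$ norms of two vectors with the same first even power sums. Monotone or finite-precision functions of a fixed number of the U-estimates of a level fail as well. A split-sample energy restores adaptation with the original threshold.

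*Keywords:* adaptive estimation; Besov spaces; density estimation; global thresholding; moment problem; power sums; U-estimate

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\beta_{jk}$ be the wavelet coefficients of $f$. Kerkyacharian, Picard and Tribouley (1996), hereafter KPT, extended the adaptive method of Efromovich (1985) from $L^2$ to $L^p$. Their rule keeps level $j$ when an estimate of the energy
$$\Theta_j(p)=\sum_k|\beta_{jk}|^p$$
exceeds $2^j/n^{p/2}$. The threshold involves neither the regularity of $f$ nor a bound on $f$.

For an even exponent the energy is a polynomial in $f$, and it has an unbiased U-estimate. For other exponents, KPT take a geometric mean of the U-estimates of two even energies. Since U-estimates exist for every even order, a natural question arises: *how many even energies must one know in order to weight the levels correctly in $L^p$?*

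Two are not enough. Suppose that a level contains many small coefficients and one large one. The small ones determine the lower even energy, and the large one determines the upper. The geometric mean then exceeds $\Theta_j(p)$ by a power of $2^j$, and a level of almost pure noise is kept. As a result, Theorem 1 of KPT is false for every $p>2$ that is not an even integer. For $p=3$ and regularity $s=1$, the maximal risk is of order $n^{-51/52}$ instead of $n^{-1}$. The even case is not affected.

One might expect a few more energies, or logarithmically many, to remove the defect. Our main result is that a power of $n$ is needed, even if the energies are known without error, and we identify that power. The reason is deterministic. The first $K$ even power sums of a vector of $\mathbb R^N$ determine its $\ell_p$ norm up to a bounded factor exactly when $K$ is at least of order $N^{1/(p+1)}$. We also find the order of the remaining uncertainty on both sides of this threshold.

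The contrast between even and other exponents is familiar in the estimation of norms; see Lepski *et al.* (1999), Cai and Low (2011) and Han *et al.* (2020). The lower bounds there use probability measures with matching moments on a prescribed interval. Related pairs appear in Kong and Valiant (2017), who use Chebyshev nodes, and in Yang (2026), on sketching Schatten norms. Our problem has no prescribed interval, concerns relative error, and requires every mass to be an integer. The exponent $1/(p+1)$ comes from these features.

Two known devices enter the proof. For the upper bound, we annihilate the largest entries and treat the others with a Chebyshev-type polynomial. This idea is used by Axelsson and Lindskog (1986) for conjugate gradients, and by Bhattacharjee *et al.* (2024) to estimate spectra and nuclear norms from matrix–vector products. For the lower bound, we make the masses integers by an argument from Markov's $L$-problem of moments (Krein and Nudel'man 1977). We have not found the resulting inequality, or a correction of the theorem of KPT, in the literature.

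Finally, we replace the interpolated statistic by one that is not built from even energies, and obtain the conclusion announced by KPT for all $p\ge2$. Adaptive rates in $L^p$ are already available by other methods (Lepskii 1991; Goldenshluger and Lepski 2011). The purpose of this last result is to show that the global procedure and its threshold can be kept.

## 2. Main results

### 2.1. SUMMARY

Section 2.2 fixes the function classes. The estimates and the theorems are in Section 2.3, and four auxiliary lemmas are stated in Section 2.4. The proofs occupy Section 3, apart from a moment bound which is left to the Appendix.

### 2.2. WAVELETS AND BESOV SPACES

Let $\phi$ and $\psi$ be a bounded, compactly supported scaling function and wavelet generating an orthonormal basis. We assume that $\psi$ is orthogonal to the polynomials of degree at most $r$. Write $\alpha_{0k}=\int f\phi_{0k}$ and $\beta_{jk}=\int f\psi_{jk}$. Fix $2\le p<\infty$, $1\le q\le\infty$ and $M,B>0$, and set
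$$\|f\|_{spq}=\|\alpha_{0\cdot}\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q .$$
Let $\mathcal F_s$ be the set of densities supported in $[-B,B]$ with $\|f\|_{spq}\le M$, and put
$$R_n(\hat f;s)=\sup_{f\in\mathcal F_s}\mathrm E\|\hat f-f\|_p^p .$$
These classes decrease with $s$, and each is bounded in $L^\infty$ when $s>1/p$. For $1/p<s<r+1$ and $M$ large enough, the minimax risk is of order $n^{-sp/(1+2s)}$ (Kerkyacharian and Picard 1992; Donoho *et al.* 1996).

Sums over $k$ at level $j$ run over the set $I_j$ of indices for which the support of $\psi_{jk}$ meets $[-B,B]$. Thus $|I_j|\le C2^j$. Hölder's inequality and the bounded overlap of the supports give
$$\Big\|\sum_kc_k\psi_{jk}\Big\|_p\le C2^{j(1/2-1/p)}\|c\|_p,\qquad 2^{j(1/2-1/p)}\big\|(\langle h,\psi_{jk}\rangle)_k\big\|_p\le C\|h\|_p. \tag{1}$$

For the lower bounds, we fix a $C^\infty$ density $g$ supported in $[-B,B]$ and equal to a positive constant on some interval. Its coefficients are $O(2^{-j(r+3/2)})$, so $\|g\|_{spq}<\infty$ for $s<r+1$. Let $J_j$ be the set of $k$ for which $\psi_{jk}$ is supported in that interval. Then $|J_j|\asymp2^j$ for large $j$, and the coefficients of $g$ vanish on $J_j$. For $x\in\mathbb R^{J_j}$, put
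$$g_x=g+\sum_{k\in J_j}x_k\psi_{jk}.$$
If $s>1/p$ and $2^{j(s+1/2-1/p)}\|x\|_p\le M-\|g\|_{spq}$, then $\|g_x-g\|_\infty\le C2^{-j(s-1/p)}$. Hence $g_x\in\mathcal F_s$ for large $j$.

### 2.3. ESTIMATES AND RESULTS

Let $\hat\alpha_{0k}$ and $\hat\beta_{jk}$ be the empirical coefficients, and let $j_1=\lfloor\log_2n\rfloor$. All our estimates have the form
$$\hat f=\sum_k\hat\alpha_{0k}\phi_{0k}+\sum_{j=0}^{j_1}\hat\eta_j\sum_k\hat\beta_{jk}\psi_{jk},\qquad 0\le\hat\eta_j\le1. \tag{2}$$
Given a statistic $\hat\Theta_j$, the hard and soft weights of KPT are
$$\hat\eta_j^{\mathrm H}=1_{\{\hat\Theta_j\ge2^j/n^{p/2}\}},\qquad \hat\eta_j^{\mathrm S}=\Big(1-\frac{2^j/n^{p/2}}{\hat\Theta_j}\Big)\hat\eta_j^{\mathrm H}. \tag{3}$$
For even $m$, the U-estimate of $\Theta_j(m)$ is
$$\hat\Theta_j(m)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\sum_k\psi_{jk}(X_{i_1})\cdots\psi_{jk}(X_{i_m}).$$

When $p$ is not an even integer, let $p_1<p<p_2=p_1+2$ be the neighbouring even integers, and define
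$$a=\frac{p_2-p}2,\qquad \gamma=\frac{(p-p_1)(p_2-p)}{2p},\qquad \kappa=\frac\gamma p .$$
Then $p=ap_1+(1-a)p_2$. The interpolated statistic is
$$\hat\Theta_j=\hat\Theta_j(p_1)_+^{\,a}\ \hat\Theta_j(p_2)_+^{\,1-a}. \tag{4}$$
The positive parts make the formula meaningful for every sample. The lower bound below holds whatever convention is adopted for negative values.

**Theorem 1.** *Let $p>2$ not be an even integer, $1/p<s<r+1$ and $M>\|g\|_{spq}$. The estimate defined by (2), (3) and (4), with hard or soft weights, satisfies*
$$R_n(\hat f;s)\asymp n^{-(s-\kappa)p/(1+2(s-\kappa))}.$$

The gap in KPT lies in the treatment of the term $T_3$ for these exponents, in their Section 3.3. The two Besov embeddings used there combine to give regularity $s-\kappa$, and not $s$.

To see what further energies can achieve, define
$$D_p(N,K)=\sup\Big\{\frac{\|x\|_p^p}{\|y\|_p^p}:\ x,y\in\mathbb R^N\setminus\{0\},\ \sum_kx_k^{2m}=\sum_ky_k^{2m}\ \text{ for }1\le m\le K\Big\}.$$
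The next statement is deterministic, and it also covers $0<p<2$, with $p_1=0$.

**Theorem 2.** *Let $p>0$ not be an even integer, let $K\ge p_2/2$, and put $\rho=N/K^{p+1}$. Then*
$$D_p(N,K)-1\le C_p\min(\rho,\rho^\gamma).$$
*If moreover $N\ge10K$, then*
$$D_p(N,K)-1\ge c_p\min(\rho,\rho^\gamma).$$
*The positive constants $c_p$ and $C_p$ depend only on $p$.*

For fixed $K$ the uncertainty is of order $N^\gamma$, with an exponent that does not improve as $K$ increases. Applied to singular values, the theorem says how well the even Schatten norms of a matrix determine its other Schatten norms.

We call *rule of order $K$* any choice of weights in (2) that are functions of $n$, $j$ and the exact energies $\Theta_i(2m)$, $i\ge0$, $1\le m\le K$. The functions are arbitrary, and they may depend on $p,q,M,B$ and on the range of regularities. Such a rule is an oracle. However, any procedure whose guarantee relies only on error bounds for its estimates of these energies must also work when the errors are zero.

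**Theorem 3.** *Let $p>2$ not be an even integer, $1/p<s_0<s_1<r+1$ and $M>\|g\|_{s_1pq}$. There exist rules of order $K_n$ such that*
$$\limsup_{n\to\infty}\ \sup_{s_0\le s\le s_1}n^{sp/(1+2s)}R_n(\hat f;s)<\infty \tag{5}$$
*if and only if*
$$\liminf_{n\to\infty}K_n\,n^{-1/((p+1)(1+2s_0))}>0 .$$

For $p=3$ and $s_0=1$, for instance, the required number of energies is of order $n^{1/12}$. With a fixed number, the loss $\kappa$ of Theorem 1 reappears, both for oracles and for two large families of genuine estimates.

**Theorem 4.** *Let $p>2$ not be an even integer, $1/p<s<s+\kappa<r+1$ and $M>\|g\|_{s+\kappa,p,q}$. Fix $K$, and suppose that the weights in (2) are of one of the following kinds:*

(a) *they are given by a rule of order $K$;*

(b) *$\hat\eta_j=\Phi_{n,j}(\hat\Theta_j(2),\dots,\hat\Theta_j(2K))$, where $\Phi_{n,j}$ is measurable and non-decreasing in each argument;*

(c) *$\hat\eta_j$ has the same form, where $\Phi_{n,j}$ depends only on the sign, the binary exponent and a fixed number of leading binary digits of each argument.*

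*If $R_n(\hat f;s)=O(n^{-sp/(1+2s)})$, then*
$$\liminf_{n\to\infty}n^{sp/(1+2s)}R_n(\hat f;s+\kappa)>0.$$

Thus a procedure of these kinds that is optimal at regularity $s$ gains nothing from $\kappa$ additional units of regularity. We make no claim about non-monotone functions of the U-estimates that use unlimited precision.

For the repair, let $\hat\beta'_{jk}$ and $\hat\beta''_{jk}$ be the empirical coefficients of the two halves of the sample, and put
$$\tilde\Theta_j=\sum_k|\hat\beta'_{jk}|^{p-1}\operatorname{sgn}(\hat\beta'_{jk})\,\hat\beta''_{jk}. \tag{6}$$
The first half supplies a norming functional and the second half evaluates it. Goldenshluger (2009) uses such functionals for aggregation in $L^p$.

**Theorem 5.** *Let $p\ge2$ and $s>1/p$. For all $q,M,B$, the estimate (2), with the hard or soft weights (3) computed from $\tilde\Theta_j$, satisfies $R_n(\hat f;s)\le Cn^{-sp/(1+2s)}$.*

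### 2.4. BASIC INGREDIENTS OF THE PROOFS

It is convenient to measure coefficients in units of the noise:
$$\theta_{jk}=\sqrt n\,\beta_{jk},\qquad \xi_{jk}=\sqrt n(\hat\beta_{jk}-\beta_{jk}),\qquad S_j(m)=n^{m/2}\Theta_j(m),\qquad \hat S_j(m)=n^{m/2}\hat\Theta_j(m).$$
For $\hat S_j=n^{p/2}\hat\Theta_j$, both weights in (3) satisfy
$$\hat\eta_j=0\ \text{ if }\hat S_j<2^j,\qquad 1-\hat\eta_j\le2^j/\hat S_j\ \text{ if }\hat S_j>0. \tag{7}$$
On $\mathcal F_s$ we have
$$S_j(p)\le M^p2^ju_j^p,\qquad\text{where } u_j=\sqrt n\,2^{-j(s+1/2)}. \tag{8}$$
We write $|Z|_t=(\mathrm E|Z|^t)^{1/t}$. The constants $c$ and $C$ may change between occurrences, but never depend on $n$ or $j$.

**Lemma 1.** *Let $f$ be bounded and supported in $[-B,B]$, and let $t\ge2$ and $2^j\le3n$. For every vector $(c_k)$ and every even $m$ with $2\le m\le n$,*
$$\Big|\sum_kc_k\xi_{jk}\Big|_t\le C\|c\|_2,\qquad |\hat S_j(m)-S_j(m)|_t\le C\big(2^{j/2}+S_j(m)^{1-1/m}\big),$$
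*where $C$ depends only on $t,m,B,\psi$ and a bound on $\|f\|_\infty$.*

In particular, $\hat S_j(m)/S_j(m)\to1$ in probability whenever $2^{-j/2}S_j(m)\to\infty$. The next two lemmas turn information on the weights into bounds on the risk.

**Lemma 2.** *Let $s>1/p$ and $n^{1/(1+2s)}\le L\le n$. Suppose that, uniformly on $\mathcal F_s$:*

(A) *$S_j(p)\,\mathrm E(1-\hat\eta_j)\le C2^j$ when $2^j\le L$;*

(B) *$\mathrm P(\hat\eta_j\ne0)\le C(L/2^j)^{2p}$ when $L<2^j\le n$.*

*Then $R_n(\hat f;s)\le C'(L/n)^{p/2}$. The constant $C'$ can be taken uniform for $s$ in a compact subset of $(1/p,\infty)$.*

**Lemma 3.** *There are constants $c_0,C_0>0$, depending only on $p,g,B,\psi$, with the following property. Along a sequence of sample sizes, let $j\le j_1$ tend to infinity and let $f=g_x$, with $2^{j/2}\|x\|_\infty\to0$. Then, eventually:*

(i) *if $\mathrm P(\hat\eta_j\ge\frac12)\to1$ and $n^{p/2}\|x\|_p^p=o(2^j)$, then $\mathrm E\|\hat f-f\|_p^p\ge c_0(2^j/n)^{p/2}$;*

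(ii) *if $\mathrm P(\hat\eta_j\le\frac12)\to1$ and $n^{p/2}\|x\|_p^p\ge C_02^j$, then $\mathrm E\|\hat f-f\|_p^p\ge c_02^{j(p/2-1)}\|x\|_p^p$.*

The last lemma converts a signed measure into a pair of vectors. We write $\|\nu\|$ for the total variation norm.

**Lemma 4.** *Let $\omega>0$ not be an integer, and let $\nu$ be a signed measure carried by at most $K+1$ points of $(0,A]$. There is a finitely supported signed measure $\tilde\nu$ on $(0,A]$, with integer masses, such that*
$$\|\tilde\nu-\nu\|\le2K+2,\qquad \int z^m\,\mathrm d\tilde\nu=\int z^m\,\mathrm d\nu\quad(1\le m\le K),\qquad \int z^\omega\,\mathrm d\tilde\nu\ge\int z^\omega\,\mathrm d\nu .$$

## 3. Proofs

### 3.1. PROOF OF LEMMA 2

We use the triangle inequality in $L^p(\mathrm P\otimes\mathrm dx)$. The finitely many scaling coefficients contribute $O(n^{-1/2})$. By (1), a level $j\le j_1$ contributes at most
$$C2^{j(1/2-1/p)}n^{-1/2}\big(\mathrm E\|\hat\eta_j\xi_{j\cdot}-(1-\hat\eta_j)\theta_{j\cdot}\|_p^p\big)^{1/p}.$$
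If $2^j\le L$, Lemma 1 and (A) bound this by $C(2^j/n)^{1/2}$.

If $L<2^j\le n$, the Cauchy–Schwarz inequality gives $\mathrm E\|\hat\eta_j\xi_{j\cdot}\|_p^p\le C2^j\,\mathrm P(\hat\eta_j\ne0)^{1/2}$. By (B) and (8), the contribution is then at most
$$C(2^j/n)^{1/2}L2^{-j}+C2^{-js}.$$
A level $j>j_1$ contributes at most $C2^{-js}$. The total is at most $C((L/n)^{1/2}+L^{-s})$, and $L^{-s}\le(L/n)^{1/2}$. ∎

### 3.2. PROOF OF LEMMA 3

Restrict all vectors to $J_j$. The second inequality in (1) gives
$$\|\hat f-f\|_p^p\ge c2^{j(p/2-1)}n^{-p/2}\,\|\hat\eta_j\xi-(1-\hat\eta_j)\sqrt n\,x\|_p^p. \tag{9}$$
For $k\in J_j$, the variance $\mathrm E\xi_{jk}^2=\int\psi_{jk}^2g_x-x_k^2$ tends uniformly to the constant value of $g$. Hence $\mathrm E\|\xi\|_p^p\ge c2^j$, while Lemma 1 gives $\mathrm E\|\xi\|_p^{2p}\le C2^{2j}$. For any events $G$ with $\mathrm P(G)\to1$, it follows that $\mathrm E\,1_G\|\xi\|_p^p\ge c2^j/2$ eventually.

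In case (i), take $G=\{\hat\eta_j\ge\frac12\}$. On $G$, the last norm in (9) is at least $\frac12\|\xi\|_p-\sqrt n\|x\|_p$. In case (ii), take $G=\{\hat\eta_j\le\frac12\}$. On $G$, that norm is at least $\frac12\sqrt n\|x\|_p-\|\xi\|_p$. The triangle inequality in $L^p(\mathrm P)$ concludes in both cases. ∎

### 3.3. PROOF OF LEMMA 4

Put $H(t)=\nu((t,A])$, so that $\int z^m\,\mathrm d\nu=m\int_0^At^{m-1}H(t)\,\mathrm dt$ for every real $m>0$. Consider the vectors
$$\Big(\int\chi,\ \int t\chi,\ \dots,\ \int t^{K-1}\chi,\ \int t^{\omega-1}\chi\Big),$$
where $\chi$ ranges over the measurable functions from $[0,A]$ to $[0,1]$. They form a convex set, which is compact by weak-star compactness.

Start from the vector of $H-\lfloor H\rfloor$, and increase its last coordinate as far as possible within this set. We reach a boundary point, represented by some $\chi$. A supporting hyperplane provides a non-zero linear combination $R$ of $1,t,\dots,t^{K-1},t^{\omega-1}$ such that $\chi$ maximizes $\int R\chi$.

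By Descartes' rule of signs, $R$ has at most $K$ positive zeros. Therefore $\chi=1_{\{R>0\}}$ almost everywhere. Take the right-continuous version of $\chi$, extended by zero on $[A,\infty)$. It has at most $K+1$ jumps in $(0,A]$.

Define $\tilde\nu((t,A])=\lfloor H(t)\rfloor+\chi(t)$. This measure has integer masses and the required moments. Taking the integer part changes each mass of $\nu$ by less than one, and $\chi$ adds at most $K+1$ masses equal to $\pm1$. ∎

### 3.4. PROOF OF THEOREM 1

Since $\kappa\le1/(2p^2)$ and $p>2$, we have
$$\kappa<s,\qquad \kappa p_1<\tfrac14,\qquad \frac{p_2}p-\kappa p_2>\tfrac12,\qquad p_1>\frac p2 .$$
Also $(1-a)(p_2/p-1)=\kappa p$, which gives the identity
$$a(1-\kappa p_1)+(1-a)\Big(\frac{p_2}p-\kappa p_2\Big)=1. \tag{10}$$
Put $L=n^{1/(1+2(s-\kappa))}$ and $\delta_j=(L/2^j)^{s-\kappa+1/2}$, so that $u_j=2^{-j\kappa}\delta_j$. The asserted rate is $(L/n)^{p/2}$.

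*Lower bound.* Let $\Lambda$ be a large constant, and choose $j$ with $L/\Lambda\le2^j<2L/\Lambda$. Let one coordinate of $x\in\mathbb R^{J_j}$ equal $\varepsilon2^{-j(s+1/2-1/p)}$, and let all the others equal $\varepsilon2^{-j(s+1/2)}$. For a small $\varepsilon$, independent of $\Lambda$, we have $g_x\in\mathcal F_s$.

The small coordinates and the large one give, respectively,
$$S_j(p_1)\ge c(\varepsilon\delta_j)^{p_1}2^{j(1-\kappa p_1)},\qquad S_j(p_2)\ge(\varepsilon\delta_j)^{p_2}2^{j(p_2/p-\kappa p_2)}.$$
Both quantities are of larger order than $2^{j/2}$, so Lemma 1 shows that both are estimated with relative error tending to zero. By (10), with probability tending to one,
$$\hat S_j\ge c(\varepsilon\delta_j)^p2^j .$$
Fix $\Lambda$ so large that the right-hand side is at least $2^{j+1}$. Then $\mathrm P(\hat\eta_j\ge\frac12)\to1$ by (7). On the other hand, $n^{p/2}\|x\|_p^p\le C2^ju_j^p=o(2^j)$. Lemma 3(i) gives the lower bound.

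*Upper bound.* We check the hypotheses of Lemma 2. For (A), write $S_j(p)=2^jv^p$; only $v\ge1$ needs attention. Comparison of $\ell_m$ norms gives
$$S_j(p_1)\ge S_j(p)^{p_1/p}\ge2^{j/2}v^{p_1},\qquad S_j(p_2)\ge c2^jv^{p_2}.$$
By Lemma 1, the relative error of each U-estimate is at most $C/v$ in $L^p(\mathrm P)$. Outside an event of probability $Cv^{-p}$, Hölder's inequality therefore yields
$$\hat S_j\ge\tfrac12S_j(p_1)^aS_j(p_2)^{1-a}\ge\tfrac12S_j(p).$$
By (7), $\mathrm E(1-\hat\eta_j)\le Cv^{-p}$, which is (A).

For (B), let $2^j>L$, so that $\delta_j\le1$. From (8),
$$S_j(p_1)\le C2^ju_j^{p_1},\qquad S_j(p_2)\le C2^{jp_2/p}u_j^{p_2}.$$
Lemma 1 implies $|\hat S_j(m)|_t\le C(S_j(m)+2^{j/2})$. Hence
$$|\hat S_j(p_1)|_t\le C2^{j(1-\kappa p_1)}(\delta_j+2^{-j/4}),\qquad |\hat S_j(p_2)|_t\le C2^{j(p_2/p-\kappa p_2)}.$$
Hölder's inequality and (10) give $|\hat S_j|_t\le C2^j(L/2^j)^{a/4}$. Markov's inequality with $t=8p/a$ proves (B). ∎

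### 3.5. PROOF OF THEOREM 2: THE UPPER BOUND

In this section and the next, constants depend only on $p$. Write $\omega=p/2=l+\vartheta$, with $l$ an integer and $0<\vartheta<1$. Then
$$K\ge l+1,\qquad \gamma=\vartheta(1-\vartheta)/\omega<1.$$

Let $u_k=x_k^2$ and $v_k=y_k^2$. These two vectors have the same power sums of orders $1,\dots,K$, and we normalize them so that $\sum v_k^\omega=N$. For $t>0$, put
$$G_u(t)=\sum_k\frac{u_k^{l+1}}{t+u_k},$$
and define $G_v$ likewise. Euler's beta integral gives
$$\sum_ku_k^\omega=\frac{\sin\pi\vartheta}\pi\int_0^\infty t^{\vartheta-1}G_u(t)\,\mathrm dt, \tag{11}$$
and the same formula holds for $v$. We compare $G_u$ with $G_v$ by means of a polynomial.

Set
$$m=\Big\lfloor\frac{K-l-1}4\Big\rfloor,\quad d=\Big\lfloor\frac{K-l-1}{4(l+2)}\Big\rfloor,\quad A=\Big(\frac N{m+1}\Big)^{1/\omega},\quad \tau=\frac A{(2d+1)^2}.$$
Then $\tau^\omega\le C\rho$, and at most $m$ of the $v_k$ exceed $A$. Define the polynomial $F$ of degree $d$ by
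$$F(A\sin^2\varphi)=\frac{\sin(2d+1)\varphi}{(2d+1)\sin\varphi}.$$
Its zeros are real and positive, $F(0)=1$, and $F(z)^2\le\min(1,\tau/z)$ on $[0,A]$. Let
$$Q(z)=F(z)^{2(l+2)}\prod_{v_k>A}(1-z/v_k)^2 .$$
This polynomial is non-negative and has degree at most $K-l-1$. It satisfies
$$Q(-t)\ge1\quad(t>0),\qquad Q(v_k)\le\min(1,\tau/v_k)^{l+2}\quad\text{for every }k.$$

The function
$$P_t(z)=\frac{z^{l+1}}{t+z}\Big(1+\frac{zQ(z)}{tQ(-t)}\Big)$$
is a polynomial of degree at most $K$, because the bracket vanishes at $z=-t$. It dominates $z^{l+1}/(t+z)$ on $[0,\infty)$. Since $\sum P_t(u_k)=\sum P_t(v_k)$, we obtain
$$G_u(t)-G_v(t)\le\frac1t\sum_k\frac{v_k^{l+2}Q(v_k)}{t+v_k}\le\min\Big(\frac\tau tG_v(t),\ \frac{N\tau^{l+2}}{t^2}\Big). \tag{12}$$

*The bound $C\rho$.* The difference between $z^{l+1}/(t+z)$ and $(-t)^{l+1}/(t+z)$ is a polynomial in $z$ of degree $l$. Therefore $|G_u(t)-G_v(t)|\le Nt^l$. In (11), use this bound for $t\le\tau$ and the second bound in (12) for $t>\tau$. The result is
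$$\sum u_k^\omega-N\le CN\tau^\omega\le CN\rho.$$

*The bound $C\rho^\gamma$.* For $t\ge\tau$, (12) gives $G_u(t)\le2G_v(t)$. Since $\tau+z\ge\tau^\vartheta z^{1-\vartheta}$, we also have $G_v(\tau)\le N\tau^{-\vartheta}$. Put $b=\tau^{1-\vartheta}$. For $t\le\tau$,
$$G_u(t)\le\frac\tau tG_u(\tau)\le\frac{2Nb}t,\qquad G_u(t)\le\sum u_k^l=\sum v_k^l\le N,$$
with the convention $0^0=1$. Hence, by (11),
$$\sum u_k^\omega\le2N+CN\int_0^\infty t^{\vartheta-1}\min(1,2b/t)\,\mathrm dt\le2N+CNb^\vartheta\le N(2+C\rho^\gamma).$$
We use the first bound when $\rho\le1$ and the second when $\rho>1$. ∎

### 3.6. PROOF OF THEOREM 2: THE LOWER BOUND

We construct a signed measure with three groups of atoms: small ones, an intermediate one, and large ones at Chebyshev nodes. The intermediate atom will dominate the moment of order $\omega$.

Let $\tau_0$ be a large constant, and put
$$\tau=\max(\tau_0,\rho^{1/\omega}),\qquad b=\tau^{1-\vartheta},\qquad d=K-l,\qquad A=d^2\tau .$$
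We may assume that $2l+2\le b\le\tau/8$. Let $T(z)=T_d(1-2z/A)$, where $T_d$ is the Chebyshev polynomial. Its zeros are
$$z_i=A\sin^2(\varphi_i/2),\qquad \varphi_i=\frac{(2i-1)\pi}{2d},\qquad 1\le i\le d.$$
They satisfy
$$z_i\ge\frac{i^2\tau}4\ge2b,\qquad |T'(z_i)|=\frac{2d}{A\sin\varphi_i}\ge\frac2{\pi i\tau}. \tag{13}$$
Moreover $T(0)=1$ and $|T'|\le2/\tau$ on $[0,A]$, so $\frac34\le T\le1$ on $[0,b]$.

The polynomial
$$\Omega(z)=z(z-1)\cdots(z-l)\,(z-b)\,T(z)$$
has $K+2$ simple zeros. For $w>0$, let $\nu$ put the mass $wb/\Omega'(\zeta)$ at each non-zero root $\zeta$. A divided difference on $K+2$ points annihilates the polynomials of degree at most $K$. Thus
$$\int z^m\,\mathrm d\nu=0,\qquad 1\le m\le K .$$

At each of the points $1,\dots,l$, the mass is at most $Cw$ in absolute value. The mass at $b$ is positive, and
$$wb^{-l}\le\nu(\{b\})\le Cw.$$
At the remaining points, (13) gives
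$$\sum_i|\nu(\{z_i\})|\,z_i^\omega\le Cwb\sum_ii\tau\,z_i^{\vartheta-2}\le Cwb\,\tau^{\vartheta-1}\sum_ii^{2\vartheta-3}\le Cw .$$
All these points are at least 1. If $\tau_0$ is large enough, we conclude that
$$\|\nu\|\le C_1w,\qquad \int z^\omega\,\mathrm d\nu^-\le Cw,\qquad \int z^\omega\,\mathrm d\nu\ge wb^\vartheta-Cw\ge\tfrac12wb^\vartheta .$$

Take $w=N/(2C_1)$ and apply Lemma 4. Since $N\ge10K$, we have $\|\tilde\nu\|\le N/2+2K+2\le N$. Let $x$ list the square roots of the positive atoms of $\tilde\nu$, with their multiplicities, and let $y$ do the same for the negative atoms. Complete both with zeros to obtain vectors of $\mathbb R^N$. Their first $K$ even power sums agree, and
$$\|x\|_p^p-\|y\|_p^p\ge cNb^\vartheta,\qquad \|y\|_p^p\le Cw+(2K+2)A^\omega\le CN(1+\tau^\omega/\rho).$$
The first inequality shows that $x\neq0$, and then $y\ne0$ because the sums of squares agree. Therefore
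$$D_p(N,K)-1\ge\frac{c\,\tau^{\vartheta(1-\vartheta)}}{1+\tau^\omega/\rho}.$$
This is at least $c\rho^\gamma$ if $\rho\ge\tau_0^\omega$, and at least $c\rho$ otherwise. ∎

### 3.7. PROOF OF THEOREM 3

Put $L_0=n^{1/(1+2s_0)}$.

*Sufficiency.* Let $\underline\Theta_j$ be the infimum of $\|y\|_p^p$ over the $y\in\mathbb R^{I_j}$ whose first $K_n$ even power sums are those of $\beta_{j\cdot}$. Keep level $j$ if $2^j\le L_0$ and $\underline\Theta_j\ge2^j/n^{p/2}$, and discard it otherwise. This is a rule of order $K_n$.

When $2^j\le L_0$, the ratio $|I_j|/K_n^{p+1}$ is bounded. For large $n$, Theorem 2 thus gives
$$\underline\Theta_j\le\Theta_j(p)\le C\underline\Theta_j .$$
Let $L=n^{1/(1+2s)}\le L_0$. A discarded level with $2^j\le L$ has $S_j(p)\le C2^j$. A retained level has $S_j(p)\ge2^j$, and so $2^j\le CL$ by (8). Conditions (A) and (B) hold uniformly in $s\in[s_0,s_1]$, and Lemma 2 yields (5).

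*Necessity.* Suppose that $K_n=o(L_0^{1/(p+1)})$ along a subsequence, to which we restrict ourselves. A rule may ignore some energies, so we can assume $K_n\ge p_2/2$. Fix a large $\Lambda$, and choose $j$ with $L_0/\Lambda\le2^j<2L_0/\Lambda$.

By Theorem 2, there are $x,y\in\mathbb R^{J_j}$ with the same first $K_n$ even power sums and with $\|y\|_p/\|x\|_p\to0$. Scale them so that
$$2^{j(s_0+1/2-1/p)}\|x\|_p=\varepsilon:=M-\|g\|_{s_1pq}.$$
Then $g_x\in\mathcal F_{s_0}$.

Define $\sigma=\sigma_n>s_0$ by $n^{1/(1+2\sigma)}=L_0/\Lambda^2$. Since $\sigma-s_0=O(1/\log n)$, the factor $2^{j(\sigma-s_0)}$ stays bounded. Hence, eventually, $\sigma\le s_1$ and $g_y\in\mathcal F_\sigma$. We also have
$$n^{p/2}\|x\|_p^p\asymp\varepsilon^p\Lambda^{p(s_0+1/2)}2^j,\qquad n^{p/2}\|y\|_p^p=o(2^j).$$

The densities $g_x$ and $g_y$ have the same first $K_n$ even energies at every level. The rule therefore assigns them the same weight $\eta$ at level $j$. If $\eta\le\frac12$ infinitely often, Lemma 3(ii), applied to $g_x$, gives for infinitely many $n$
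$$R_n(\hat f;s_0)\ge c\,2^{-js_0p}\ge c\Lambda^{s_0p}\,n^{-s_0p/(1+2s_0)}.$$
Otherwise, Lemma 3(i), applied to $g_y$, gives
$$R_n(\hat f;\sigma)\ge c(2^j/n)^{p/2}\ge c\Lambda^{p/2}\,n^{-\sigma p/(1+2\sigma)}.$$
The constant $c$ does not depend on $\Lambda$, which is arbitrary. So (5) fails. ∎

### 3.8. PROOF OF THEOREM 4

We may assume $K\ge p_2/2$. Put $L=n^{1/(1+2s)}$, fix a large $\Lambda$, and choose $j$ with $L/\Lambda\le2^j<2L/\Lambda$.

Theorem 2, with $N=\lfloor|J_j|/2\rfloor$, provides $x',y'\in\mathbb R^N$ with the same first $K$ even power sums and
$$\|x'\|_p=\varepsilon2^{-j(s+1/2-1/p)},\qquad \|y'\|_p\le C2^{-j\kappa}\|x'\|_p .$$
Complete both vectors with coordinates equal to $\varepsilon2^{-j(s+\kappa+1/2)}$, to obtain $x,y\in\mathbb R^{J_j}$. For a small $\varepsilon$, independent of $\Lambda$, and for all $\lambda\in[1,2]$, we have
$$g_{\lambda x}\in\mathcal F_s,\qquad g_{\lambda y}\in\mathcal F_{s+\kappa},\qquad n^{p/2}\|\lambda y\|_p^p=o(2^j).$$

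For even $m\le2K$, let $\sigma_m=\sum x_k^m=\sum y_k^m$. If $m<p$, the added coordinates give $n^{m/2}\sigma_m\ge c2^{j(1-\kappa m)}\ge c2^{3j/4}$. If $m>p$, Hölder's inequality applied to $x'$ gives $n^{m/2}\sigma_m\ge c2^j$. The coefficients of $g$ contribute $o(\sigma_m)$ to $\Theta_j(m)$, because $s+\kappa<r+1$. By Lemma 1, under $g_{\lambda x}$ and under $g_{\lambda y}$, uniformly in $\lambda\in[1,2]$,
$$\hat\Theta_j(m)/(\lambda^m\sigma_m)\to1\quad\text{in probability}. \tag{14}$$

We claim that there are numbers $\eta$ and $\lambda,\lambda'\in[1,2]$, depending on $n$, such that with probability tending to one
$$\hat\eta_j\le\eta\ \text{ under }g_{\lambda x},\qquad \hat\eta_j\ge\eta\ \text{ under }g_{\lambda'y}.$$

In case (a), take $\lambda=\lambda'=1$.

In case (b), take $\lambda=1$, $\lambda'=2$ and $\eta=\Phi_{n,j}(2\sigma_2,\dots,2\sigma_{2K})$, and use (14).

In case (c), consider the points at which the retained exponent or digits change. Each interval $[\sigma_m/2,2^{m+1}\sigma_m]$ contains a bounded number of them. The set of $\lambda\in[1,2]$ for which some $\lambda^m\sigma_m$ lies within relative distance $h$ of such a point has measure $O(h)$. Fix $h$ small, and choose $\lambda=\lambda'$ outside this set. By (14), the rule returns the same deterministic value $\eta$ under both densities, with probability tending to one. This proves the claim.

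If $\eta\le\frac12$ infinitely often, Lemma 3(ii) gives $R_n(\hat f;s)\ge c\Lambda^{sp}n^{-sp/(1+2s)}$ infinitely often, with $c$ independent of $\Lambda$. For $\Lambda$ large enough, this contradicts the hypothesis. Thus $\eta>\frac12$ eventually, and Lemma 3(i) gives
$$R_n(\hat f;s+\kappa)\ge c_0\Lambda^{-p/2}n^{-sp/(1+2s)}. \qquad ∎$$

### 3.9. PROOF OF THEOREM 5

We apply Lemma 2 with $L=n^{1/(1+2s)}$. Drop the index $j$ from the vectors, and put
$$\xi'=\sqrt n(\hat\beta'-\beta),\qquad \xi''=\sqrt n(\hat\beta''-\beta),\qquad w=\theta+\xi',\qquad w_k^*=|w_k|^{p-1}\operatorname{sgn}w_k .$$
Then $\tilde S_j:=n^{p/2}\tilde\Theta_j=\langle w^*,\theta+\xi''\rangle$. Since $p\ge2$,
$$\|w^*\|_2\le\|w^*\|_{p/(p-1)}=\|w\|_p^{p-1}.$$

Let $W=\|\xi'\|_p+\|\xi''\|_p$. Lemma 1, applied to each half of the sample, gives $|W|_t\le C2^{j/p}$ for every $t$. If $W\le\|\theta\|_p/4$, then
$$\tilde S_j=\|w\|_p^p+\langle w^*,\xi''-\xi'\rangle\ge\|w\|_p^{p-1}(\|w\|_p-W)\ge2^{-p}S_j(p).$$
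By (7), we therefore have in all cases
$$(1-\hat\eta_j)S_j(p)\le2^{p+j}+4^pW^p.$$
Taking expectations proves (A).

Now let $2^j>L$. Then $u_j\le(L/2^j)^{1/2}\le1$, and (8) gives $\|\theta\|_p\le M2^{j/p}u_j$. Hence every moment norm of $\|w\|_p$ is at most $C2^{j/p}$. Hölder's inequality, and Lemma 1 applied conditionally on the first half of the sample, give respectively
$$|\langle w^*,\theta\rangle|_t\le C2^ju_j,\qquad |\langle w^*,\xi''\rangle|_t\le C2^{j(1-1/p)}.$$
So $|\tilde S_j|_t\le C2^j(L/2^j)^{1/p}$. Markov's inequality with $t=2p^2$ proves (B). ∎

## Appendix: Proof of Lemma 1

Put $Z_k=\psi_{jk}-\beta_{jk}$, $e_0(k,i)=1$ and
$$e_l(k,i)=\sum_{i_1<\dots<i_l\le i}Z_k(X_{i_1})\cdots Z_k(X_{i_l}).$$
We show by induction on $l\ge1$ that
$$\max_{i\le n}\Big|\sum_kc_ke_l(k,i)\Big|_t\le C_ln^{l/2}\|c\|_2. \tag{15}$$

For a fixed vector $v$, the centred variable $Y=\sum_kv_kZ_k(X_1)$ satisfies
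$$\mathrm EY^2\le\|f\|_\infty\|v\|_2^2,\qquad |Y|\le C2^{j/2}\|v\|_2 .$$
Since $2^j\le3n$, it follows that $\mathrm E|Y|^t\le Cn^{t/2-1}\|v\|_2^t$.

The sum in (15) is a martingale in $i$. Its increments are $d_i=\sum_kv_k^{(i)}Z_k(X_i)$, where $v_k^{(i)}=c_ke_{l-1}(k,i-1)$. The martingale form of Rosenthal's inequality (Burkholder 1973) states that, for $t\ge2$,
$$\mathrm E\Big|\sum_id_i\Big|^t\le C_t\Big[\mathrm E\Big(\sum_i\mathrm E_{i-1}d_i^2\Big)^{t/2}+\sum_i\mathrm E|d_i|^t\Big].$$
Here the right-hand side is at most $Cn^{t/2}\max_i\mathrm E\|v^{(i)}\|_2^t$. By Minkowski's inequality,
$$\big|\,\|v^{(i)}\|_2\big|_t\le\|c\|_2\max_k|e_{l-1}(k,i-1)|_t\le Cn^{(l-1)/2}\|c\|_2 .$$
The last step is trivial for $l=1$, and follows from the induction hypothesis otherwise. This proves (15). The case $l=1$ is the first assertion of the lemma.

Next, Hoeffding's decomposition reads
$$\hat\Theta_j(m)-\Theta_j(m)=\sum_{l=1}^m\binom ml\binom nl^{-1}\sum_k\beta_{jk}^{m-l}e_l(k,n).$$
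Multiplying by $n^{m/2}$ and using (15), we obtain
$$|\hat S_j(m)-S_j(m)|_t\le C\sum_{l=1}^m\Big(\sum_{k\in I_j}|\theta_{jk}|^{2(m-l)}\Big)^{1/2}\le C\big(|I_j|+S_j(2m-2)\big)^{1/2}.$$
Finally, $2m-2\ge m$ implies $S_j(2m-2)^{1/2}\le S_j(m)^{1-1/m}$. ∎
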